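\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{obs}[theorem]{Observation}
\newtheorem{dfn}[theorem]{Definition}
\newcommand{\LRec}{\mathrm{LRecol}}
\newcommand{\tH}{\widetilde H}
\newcommand{\ts}{\tilde s}
\newcommand{\tlt}{\tilde t}
\newcommand{\T}{\mathbb T}

\begin{document}

\title{List recolouring problems and vertex-dependent majority polymorphisms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix an undirected graph $H$, with loops allowed. We study whether one list homomorphism from an input graph $G$ to $H$ can be turned into another by recolouring one vertex at a time. A \emph{wheel} of $H$ is an induced cycle of length at least six in $H\times K_2$, together with a vertex adjacent to every second vertex of the cycle. If $H$ has no wheel, we solve the problem in polynomial time. If $H$ has a wheel and is \emph{stiff} (no neighbourhood contains another), we show that the problem is PSPACE-complete. This is a dichotomy for all stiff graphs, in particular for all cores, and its criterion can be tested in polynomial time. The algorithm extends, and adds arbitrary lists to, the known results for $3$-colourings, square-free graphs and circular cliques $K_{p/q}$ with $p/q<4$. It rests on a majority operation that is defined on a cover of $H$ and varies with the vertex of $G$.
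\end{abstract}

\section{Introduction}

Graphs in this paper are undirected and may have loops. We write $a\sim b$ for adjacency, $N(a)$ for the set of neighbours of $a$, and $|G|$ for the number of vertices of $G$.

Suppose each vertex $u$ of $G$ has a list $L(u)\subseteq V(H)$. A \emph{list homomorphism} is a map $s\colon V(G)\to V(H)$ that preserves adjacency and satisfies $s(u)\in L(u)$ for all $u$. A \emph{recolouring sequence} is a sequence of list homomorphisms in which consecutive members differ on at most one vertex. For a fixed finite graph $H$, the problem $\LRec(H)$ asks whether two given list homomorphisms $s,t$ of an input $(G,L)$ are joined by such a sequence. The case in which all lists equal $V(H)$ is called $H$-recolouring.

The \emph{existence} of homomorphisms is well understood. Feder, Hell and Huang \cite{FHH} classified the list problem for graphs. Bulatov \cite{Bul} and Zhuk \cite{Zhuk} proved that weak near unanimity polymorphisms account for all tractable finite-domain constraint problems, unless $\mathrm P=\mathrm{NP}$.

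Much less is known about moving between solutions. Gopalan, Kolaitis, Maneva and Papadimitriou \cite{GKMP} studied the Boolean case and asked about larger domains. For complete graphs, recolouring is polynomial with three colours \cite{CHJ} and PSPACE-complete with more \cite{BC}. For circular cliques $K_{p/q}$ hardness begins at $p/q=4$ \cite{BMMN}. Wrochna \cite{Wro} gave a topological algorithm for square-free graphs, and the method was extended to reflexive graphs of girth at least five \cite{LNS}. Kimura \cite{Kim} surveys these results and notes that a systematic method is missing. The usual algebraic method does not apply directly, since $K_3$ is easy to recolour and has no weak near unanimity polymorphism.

Our starting point is a notion used by Feder, Kinne, Murali and Rafiey \cite{FKMR}. Their \emph{list polymorphism} $f(u;a_1,\dots,a_k)$ may depend on the vertex $u$ of $G$, and they apply it to modify one homomorphism into another. We borrow the notion, but none of the results of that paper. We show that one local condition on $H$ gives every instance a majority list polymorphism after it is lifted to a cover of $H$.

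A \emph{wheel} in $H$ consists of vertices $c,x_1,\dots,x_k,y_1,\dots,y_k$, with $k\ge3$, such that
\[
c\sim x_j\ \text{ for all } j,\qquad\text{and}\qquad y_i\sim x_j\iff j\in\{i,i+1\}\pmod k .
\]
An $x_j$ may coincide with $c$ or with some $y_i$.

\begin{theorem}\label{easy}
Let $H$ be a fixed graph with no wheel. Then $\LRec(H)$ is in $\mathrm P$. When a recolouring sequence exists, one of length $O(|G|^2)$ can be found in polynomial time.
\end{theorem}

A graph is \emph{stiff} if $N(a)\not\subseteq N(b)$ for all distinct $a,b$. All cores are stiff, and so are all regular graphs with pairwise distinct neighbourhoods.

\begin{theorem}\label{hard}
Let $H$ be a stiff graph with a wheel. Then $\LRec(H)$ is PSPACE-complete, even for bipartite $G$.
\end{theorem}

\paragraph{Scope}
The two theorems classify $\LRec(H)$ for stiff graphs. They do not classify all graphs, and we do not treat digraphs. Theorem \ref{hard} uses lists, and its stiffness assumption cannot simply be dropped. For example, let $H$ be a hexagon plus a vertex $c$ adjacent to every second vertex. A vertex of $G$ on the side of $c$ whose list contains $c$ can be recoloured $c$ and deleted. This leaves an instance over the hexagon, which is tractable.

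\paragraph{High Level View}
If $H$ has no wheel, then every list lifts to a forest in a cover of $H$. Taking medians in these forests gives the list polymorphism. It follows that a greedy procedure decides whether a given lift of $t$ can be reached, and that only polynomially many lifts need to be tried. For hardness we trap a closed walk on the rim of a wheel and use it as a clause. A structural argument shows that a stiff graph always has enough wiring to connect the clauses.

\paragraph{Earlier Ideas}
The use of homotopy and of conjugacy in free groups is due to Wrochna \cite{Wro}. The cover appears in \cite{Mat}. The passage from local to global chordality has a non-bipartite analogue in \cite{AKK}. The link between medians and relations that preserve subtrees is from \cite{KLLL}, and the use of maximum spanning trees is familiar from database theory \cite{BG}. Our digraph of switches is a variant of the pair digraph of Hell and Rafiey \cite{HR}.

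\paragraph{Meta-Question}
A graph $H$ has no wheel exactly when, for every $c$, the rows of its adjacency matrix indexed by $N(c)$ form a totally balanced matrix. This can be tested in polynomial time \cite{AF}. So the side of the dichotomy on which a stiff graph lies can be decided in time polynomial in $|H|$.

\section{Necessary Definitions}

Throughout, $n=|G|$ and implied constants depend only on $H$.

\begin{dfn}[holes and hubs]
A \emph{hole} in a bipartite graph is an induced cycle of length at least six. A \emph{hub} of a hole is a vertex adjacent to all vertices of the hole on the opposite side.
\end{dfn}

Let $B=H\times K_2$. Its two sides are copies of $V(H)$, and vertices on opposite sides are adjacent when they are adjacent in $H$. Thus $H$ has a wheel exactly when some hole of $B$ has a hub.

\begin{obs}\label{sector}
Let $b$ lie outside a hole $Z$ and have at least two neighbours on $Z$. If $b$ is not a hub, then $b$ and a subpath of $Z$ form a hole.
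\end{obs}

Indeed, take the part of $Z$ between two successive neighbours of $b$ that are at least four steps apart along it.

Finitely many pairwise intersecting subtrees of a tree have a common vertex, and the intersection graph of subtrees is chordal. The \emph{median} of three vertices of a tree is the unique vertex on all three paths between them. We also use the following standard fact about totally balanced set systems.

\begin{lemma}[\cite{AF,Leh}]\label{host}
Let $\mathcal F$ be a family of nonempty subsets of a finite set $A$. Suppose there are no $k\ge3$, $x_1,\dots,x_k\in A$ and $F_1,\dots,F_k\in\mathcal F$ with $x_j\in F_i\iff j\in\{i,i+1\}\pmod k$. Then there is a tree on $A$ in which every member of $\mathcal F$ induces a subtree.
\end{lemma}

\begin{dfn}[the cover]
Two walks are \emph{homotopic} if one is obtained from the other by replacements $a\,b\,a\leftrightarrow a$ and $a\,b\,c\leftrightarrow a\,b'\,c$ of subwalks. For connected $H$, the vertices of $\tH$ are the homotopy classes of walks starting at a fixed vertex. The class of a walk is adjacent to the classes of its one-step extensions. The \emph{projection} $\pi\colon\tH\to H$ returns the last vertex.
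\end{dfn}

The following properties come directly from the definition.
\begin{enumerate}
\item[(C1)] $\tH$ is connected and bipartite, with sides $X,Y$ given by the parity of the length. The map $\pi$ is bijective on each neighbourhood, so walks and homotopies lift. Every closed walk of $\tH$ is homotopic to a trivial walk.
\item[(C2)] If $a,b\in V(\tH)$ have a common neighbour, then $\pi$ maps $N(a)\cap N(b)$ bijectively onto $N(\pi a)\cap N(\pi b)$. In particular a wheel of $\tH$ projects to a wheel of $H$.
\item[(C3)] The classes of closed walks form a group $\Gamma$. It acts on $\tH$ by automorphisms, freely and transitively on each fibre of $\pi$.
\end{enumerate}
Let $\Gamma_0$ be the subgroup that preserves the sides. Its index is at most two. For $L\subseteq V(H)$ we write $\widetilde L=\pi^{-1}(L)$.

\section{Algorithm}

Let $H$ have no wheel. A loop of $G$ only restricts a list, isolated vertices are trivial, and components are independent. So we assume that $G$ is loopless and connected and has an edge. The image of $G$ then stays in one component of $H$, so we also assume that $H$ is connected.

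\paragraph{Lifting the instance}
Lift $s$ along a spanning tree of $G$ to a map $\ts\colon V(G)\to V(\tH)$. For each ordered edge $uv$ there is a unique $h_{uv}\in\Gamma$ with $\ts(u)\sim h_{uv}\ts(v)$. We have $h_{vu}=h_{uv}^{-1}$, and $h_{uv}=1$ on the spanning tree. A \emph{lifted solution} is a map $\sigma$ with
\[
\sigma(u)\in\widetilde{L(u)}\ \text{ for every vertex } u,\qquad \sigma(u)\sim h_{uv}\sigma(v)\ \text{ for every edge } uv .
\]
Its image is connected, and it is determined by $\pi\sigma$ and its value at one vertex.

By (C2), recolouring one vertex of $\pi\sigma$ lifts to recolouring one vertex of $\sigma$. So $t$ is reachable from $s$ if and only if some \emph{lift} of $t$, meaning a lifted solution $\tlt$ with $\pi\tlt=t$, is reachable from $\ts$.

\paragraph{Walking to a lift}
Lemma \ref{forest} constructs a forest $T_L$ on $\widetilde L$ for each list $L$. Lemma \ref{candidates} supplies polynomially many lifts of $t$. For each of them, the vertices of $G$ walk greedily along their forests.

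\begin{algorithm}[ht]
\caption{List recolouring when $H$ has no wheel}\label{alg}
\begin{algorithmic}[1]
\Function{Recolour}{$G,L,s,t$}
\State compute $\ts$ and the elements $h_{uv}$
\ForAll{lifts $\tlt$ supplied by Lemma \ref{candidates}}
  \If{for every $u$ there is a path $P_u$ from $\ts(u)$ to $\tlt(u)$ in $T_{L(u)}$}
    \State $\sigma\gets\ts$
    \While{advancing some $\sigma(u)$ one step along $P_u$ gives a lifted solution}
      \State make this step
    \EndWhile
    \If{$\sigma=\tlt$} \Return the projection of the sequence of steps \EndIf
  \EndIf
\EndFor
\State \Return ``no''
\EndFunction
\end{algorithmic}
\end{algorithm}

\subsection{Examples}

To look for a wheel it is enough to examine the \emph{traces} $N(y)\cap N(c)$ for each fixed $c$.

\paragraph{Square-free graphs}
Here any two vertices have at most one common neighbour. In a wheel, $x_1$ and $x_2$ have two.

\paragraph{Circular cliques}
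The neighbourhoods in $K_{p/q}$ are circular intervals of $p-2q+1$ points. If $p<4q$, the traces are intervals of $N(c)$. Intervals of a line cannot form the cyclic pattern of a wheel.

\paragraph{Reflexive graphs}
In a reflexive graph of girth at least five, every proper trace with more than one element is a pair containing $c$. So there is no wheel. The same holds for the reflexive line graph of any graph of girth at least five, where at most two proper traces have more than one element. These line graphs contain arbitrarily large cliques.

\paragraph{Kneser graphs}
The Kneser graph $K(m,r)$ is stiff for $m\ge 2r$, and it is square-free for $m\le 2r+1$. For $m\ge2r+2$, choose disjoint sets $c$, $A$ and $\{1,2,3\}$ with $|c|=r$ and $|A|=r-1$, and a subset $c'\subset c$ of size $r-1$. The vertices $c$, $A\cup\{i\}$ and $c'\cup\{i\}$, for $i=1,2,3$, form a wheel. So $\LRec(K(m,r))$ is polynomial for $m\le2r+1$ and PSPACE-complete otherwise.

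\section{Proof of Theorem \ref{easy}}

\subsection{A Forest for Every List}

\begin{lemma}\label{forest}
The graph $\tH$ has no hole. For every $L\subseteq V(H)$ there is a $\Gamma$-invariant forest $T_L$ on $\widetilde L$ such that the ends of each edge have a common neighbour in $\tH$, and every nonempty set $N(c)\cap\widetilde L$ induces a subtree.
\end{lemma}

\begin{proof}
\emph{Construction.} Give a pair of vertices of $\tH$ the weight equal to its number of common neighbours. Break ties using a fixed order on pairs of vertices of $H$. Let $T^c$ be the resulting maximum spanning tree of the complete graph on $N(c)\cap\widetilde L$.

The weight of any spanning tree on this set is the sum, over all $y$, of the number of its edges inside $N(y)$. This is at most
\[
\sum_y\bigl(|N(y)\cap N(c)\cap\widetilde L|-1\bigr),
\]
where the sum is over nonempty intersections. Equality holds exactly when all these intersections induce subtrees. Since $\tH$ has no wheel, Lemma \ref{host} shows that equality is attained. So all the intersections induce subtrees of $T^c$.

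A subtree of a maximum spanning tree is the maximum spanning tree of its own vertex set. Hence $T^c$ and $T^y$ agree on their common vertices. Let $T_L$ be the union of all the $T^c$. It is $\Gamma$-invariant and induces $T^c$ on $N(c)\cap\widetilde L$. It remains to exclude cycles, and by symmetry we consider the side $X$.

\emph{A criterion.} Let $K_L$ be the subgraph of $\tH$ induced by $(\widetilde L\cap X)\cup Y$. To a walk $x_0y_1x_1\dots y_mx_m$ of $K_L$ assign the concatenation of the paths from $x_{i-1}$ to $x_i$ in $T^{y_i}$, with all backtracking cancelled.

Homotopies in $K_L$ do not change the result. Replacing $y_i$ leaves the corresponding path unchanged. If $x_i$ is replaced by $x_i'$, the path from $x_i$ to $x'_i$ is the same in $T^{y_i}$ and $T^{y_{i+1}}$, so it cancels. Replacements $aba\leftrightarrow a$ only affect backtracking.

Every cycle of $T_L$ in $X$ is assigned to some closed walk. So there is no such cycle, provided all closed walks of $K_L$ are homotopically trivial in $K_L$.

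\emph{No holes.} By (C1) the criterion applies to $L=V(H)$. So $T_{V(H)}$ is a tree on each side, and all neighbourhoods are subtrees. Suppose $x_1y_1\dots x_ky_k$ is a shortest hole of $\tH$.

If $k=3$, the three subtrees $N(y_i)$ have a common vertex. This is a hub, which is impossible. If $k\ge4$, then by chordality two nonconsecutive vertices $y_i,y_j$ have a common neighbour. It is not a hub, and Observation \ref{sector} gives a shorter hole.

\emph{General lists.} A shortest homotopically nontrivial closed walk in a bipartite graph is a hole. Since $K_L$ is an induced subgraph of $\tH$, it has no hole. So the criterion applies to every $L$.
\end{proof}

\begin{lemma}\label{near}
Let $P$ be a path of $T_L$, and let $W$ be any walk of $\tH$ with the same ends. Then every vertex of $P$ is within distance $3$ of $W$ in $\tH$.
\end{lemma}

\begin{proof}
Say $P\subseteq X$ and $P$ has an edge. Let $p_0\dots p_m$ be a shortest path of $K_L$ between the ends of $P$. It is induced in $\tH$. The trees $T^{p_i}$ with $i$ odd have a connected union, which therefore contains $P$. So it suffices to show that each $p_i$ is within distance $2$ of $W$.

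Suppose $p_i$ is not. Then $W$ and the rest of the path join $p_{i-2}$ to $p_{i+2}$ through vertices with no neighbour among $p_{i-1},p_i,p_{i+1}$. A shortest such connection forms a hole with these three vertices, contradicting Lemma \ref{forest}.
\end{proof}

\subsection{The List Polymorphism}

For an edge $uv$, view
\[
\{(a,b)\in\widetilde{L(u)}\times\widetilde{L(v)} : a\sim h_{uv}b\}
\]
as a bipartite graph. Let $R_{uv}$ be its connected component containing $(\ts(u),\ts(v))$. Let $\Sigma$ be the set of lifted solutions $\sigma$ with $(\sigma(u),\sigma(v))\in R_{uv}$ for all edges. Everything reachable from $\ts$ lies in $\Sigma$. Define
\[
f(u;a,b,c)=\text{the median of } a,b,c \text{ in } T_{L(u)} .
\]

\begin{lemma}\label{median}
The two projections of $R_{uv}$ are subtrees, and $\Sigma$ is closed under $f$ applied at each vertex.
\end{lemma}

\begin{proof}
Write $R=R_{uv}$. All nonempty fibres $R(a)$ and $R^{-1}(b)$ are subtrees by Lemma \ref{forest}. Since $R$ is connected, its projections are subtrees.

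Let $aa'$ be an edge of the first projection. By connectedness, some fibre $R^{-1}(b)$ meets both sides of this edge, so it contains $a$ and $a'$. Thus $R(a)$ meets $R(a')$. It follows that $R$ maps subtrees to subtrees.

Take $(a_i,b_i)\in R$ for $i=1,2,3$, and let $a$ and $b$ be the two medians. The image of the path from $a_i$ to $a_j$ is a subtree containing $b_i$ and $b_j$, so it contains $b$. Hence $R^{-1}(b)$ meets all three such paths. These four subtrees have a common vertex, which must be $a$. So $(a,b)\in R$.
\end{proof}

If two arguments of $f$ are fixed in $\Sigma$, the resulting map sends recolouring sequences in $\Sigma$ to recolouring sequences. We use this in the next two lemmas. In both, $\tlt$ is a reachable lift and $P_u$ is the path from $\ts(u)$ to $\tlt(u)$ in $T_{L(u)}$. This path exists by Lemma \ref{median}.

\begin{lemma}\label{greedy}
The while loop of Algorithm \ref{alg} ends at $\tlt$.
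\end{lemma}

\begin{proof}
The current solution $\sigma$ is always joined to $\tlt$ by a recolouring sequence. Suppose $\sigma\ne\tlt$, and apply $f(\sigma,\tlt,\cdot)$ to this sequence. The ends are unchanged. The first nontrivial step now moves some $\sigma(u)$ forward along $P_u$.

With all other vertices fixed, the legal values at $u$ form an intersection of subtrees. So the very next vertex of $P_u$ is legal too.
\end{proof}

Let $\Lambda$ be the subgroup of $\Gamma$ generated by the elements $h_{uv}$.

\begin{lemma}\label{pump}
Suppose $\gamma\in\Gamma$ commutes with every element of $\Lambda$, and $\gamma P_u$ meets $P_u$ for every $u$. Then $\gamma^{-1}\tlt$ is also a reachable lift of $t$.
\end{lemma}

\begin{proof}
The element $\gamma$ permutes the lifted solutions and the components of each bipartite graph above. The components $R_{uv}$ and $\gamma R_{uv}$ share a vertex of $P_u$, so they are equal. Hence $\gamma\Sigma=\Sigma$.

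Let $m=f(\ts,\tlt,\gamma\ts)$. Applying $f(\ts,\cdot,\gamma\ts)$ to a sequence from $\ts$ to $\tlt$ joins $\ts$ to $m$.

The value $m(u)$ is the vertex of $P_u$ closest to $\gamma\ts(u)$. Since $\gamma P_u$ starts at $\gamma\ts(u)$ and meets $P_u$, it passes through $m(u)$. Thus $m=f(\gamma\ts,\gamma\tlt,m)$. Applying $f(\gamma\ts,\cdot,m)$ to a sequence from $\gamma\ts$ to $\gamma\tlt$ joins $\gamma\ts$ to $m$.

So $\gamma\ts$ is joined to $\tlt$. Now apply $\gamma^{-1}$.
\end{proof}

\subsection{Few Lifts Suffice}

Let $\T$ be the tree $T_{V(H)}$ on the side $X$. On $X$, the distance of $\T$ and the distance $d$ of $\tH$ agree up to constant factors.

The ends of an edge of $\T$ have different projections. So $\Gamma_0$ acts on $\T$ freely, without reversing edges, and with a finite quotient. Therefore $\Gamma_0$ is a finitely generated free group. Each $h\in\Gamma_0\setminus\{1\}$ translates a two-way infinite path, its \emph{axis}, by some length $\ell>0$. It moves a vertex at distance $r$ from the axis by $\ell+2r$ \cite{Serre}.

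For a connected set $S\subseteq V(\tH)$ containing an edge, its \emph{shadow} is $\bigcup_{y\in S\cap Y}N(y)$. This is a subtree of $\T$ containing $S\cap X$. If $S$ and $S'$ have disjoint shadows, we call the path of $\T$ between the shadows their \emph{bridge}. The shadow of any walk from $S$ to $S'$ contains the bridge. In other words, such a walk contains a neighbour of every vertex of the bridge.

\begin{lemma}\label{tunnel}
There is a constant $K$ with the following property. Let $\tlt$ be a reachable lift. Let $S,S'$ be connected sets that contain the images of $\ts,\tlt$ respectively and have disjoint shadows. Among any $K$ vertices of their bridge there are distinct $z,z'$ such that $z'=\gamma z$ for some $\gamma\in\Gamma$, and $\gamma P_u$ meets $P_u$ for every $u$.
\end{lemma}

\begin{proof}
Inserting common neighbours turns $P_u$ into a walk from $S$ to $S'$. So the two ends of the bridge are within distance $2$ of vertices $p_u,p'_u\in P_u$. Let $P'_u$ be the subpath between $p_u$ and $p'_u$. It is determined by $L(u),p_u,p'_u$, so only boundedly many different paths $P'_u$ occur.

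There is a walk between the ends of the bridge whose vertices in $Y$ all lie on $P'_u$ or next to it. Its shadow contains the bridge. So every vertex $z$ of the bridge is within distance $2$ of $P'_u$.

For each of the different paths $P'_u$, record the projection of a walk of length at most $2$ from $z$ to that path. There are boundedly many possible records. If $z$ and $z'$ have the same record, then $z'=\gamma z$ for some $\gamma$. This $\gamma$ maps a vertex of each $P_u$ to a vertex of the same $P_u$.
\end{proof}

\begin{lemma}\label{candidates}
In polynomial time one can list lifts of $t$, each at distance $O(n)$ from $\ts$ at every vertex, so that if any lift is reachable then a listed one is.
\end{lemma}

\begin{proof}
Let $\Lambda_0=\Lambda\cap\Gamma_0$. If $\Lambda_0\ne\Lambda$, let $\iota$ be one of the $h_{uv}$ outside $\Gamma_0$. Otherwise put $\iota=1$. By Schreier's lemma, $\Lambda_0$ is generated by those products of at most three elements $h_{uv}$ that lie in $\Gamma_0$. Call these products \emph{short}. Assume that some lift is reachable.

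\medskip\noindent\textbf{Case 1.} Some short product $h$ is not the identity.

Fix $u_0$ with $z_s=\ts(u_0)\in X$. Choose a reachable lift for which $z_t=\tlt(u_0)$ is closest to $z_s$ in $\T$. We show that this distance is $O(n)$. Suppose it exceeds $Cn$ for a large constant $C$.

The images of $\ts$ and $\tlt$ are connected sets of at most $n$ vertices. So each $h_{uv}$, and hence each short product, moves both $z_s$ and $z_t$ by $O(n)$. The axis of each nontrivial short product therefore contains the path from $z_s$ to $z_t$, apart from $O(n)$ vertices at its ends.

Any two short products then commute at the midpoint of this path. Since the action is free, they commute. Thus $\Lambda_0$ is abelian and hence infinite cyclic. It is normal in $\Lambda$, so $\iota h\iota^{-1}=h^{\pm1}$.

Write $\approx$ for being at distance $O(n)$, and choose $j$ with $h^jz_s\approx z_t$. If the exponent were $-1$, we would have
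\[
h^{-j}z_s\approx h^{-j}\iota z_s=\iota h^jz_s\approx\iota z_t\approx z_t\approx h^jz_s ,
\]
which is false for large $C$. So $h$ is central in $\Lambda$.

The shadows of the two images have diameter $O(n)$. So their bridge contains $K$ vertices of one orbit of $\langle h\rangle$. Lemma \ref{tunnel} gives two of them, $z$ and $z'=\gamma z$, where $\gamma$ is a power of $h$. We may assume that $z$ is nearer to $z_s$. By Lemma \ref{pump} the lift $\gamma^{-1}\tlt$ is reachable, and $\gamma^{-1}z_t$ is closer to $z_s$ than $z_t$ is. This is a contradiction.

To list the candidates, fix $z_0\in X$ above $t(u_0)$, at bounded distance from $z_s$, and write $z_t=gz_0$. Then $g\in\Gamma_0$ has length $O(n)$. The element $h$ is the product of the $h_{uv}$ along a closed walk $W$ of $G$ that starts at $u_0$ and has length $O(n)$. The walk $t(W)$ lifts to a walk from $z_t$ to $hz_t$. Its lift from $z_0$ ends at $h'z_0$ for an element $h'$ that we can compute, and $g^{-1}hg=h'$.

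In a free group, the solutions $g$ of this equation, if any, form a coset of the cyclic centralizer of $h$. Those of length $O(n)$ are found in polynomial time by comparing cyclically reduced words.

\medskip\noindent\textbf{Case 2.} $\Lambda_0$ is trivial, so $\Lambda=\{1,\iota\}$.

The sets $S=\Lambda\ts(V(G))$ and $S'=\Lambda\tlt(V(G))$ are connected and $\iota$-invariant. Choose a reachable lift for which their shadows are closest in $\T$. We show that the distance is bounded. We may assume that the shadows are disjoint, with bridge $Q$.

First we check that $d(z,\iota z)\le6$ for every $z\in Q$. There is a walk from $S$ to $S'$ that stays within distance $1$ of $Q$. Its image under $\iota$ also joins $S$ to $S'$, so it contains a neighbour of $z$. Thus $d(z,\iota z_1)\le2$ for some $z_1\in Q$. Consequently $d(z,S)$ and $d(z_1,S)$ differ by at most $2$.

A shortest walk to $S$ from the later of $z,z_1$ on $Q$ contains a neighbour of the earlier one. So the same two distances differ by at least $d(z,z_1)-2$. Hence $d(z,z_1)\le4$ and $d(z,\iota z)\le6$.

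Label each $z\in Q$ by the projection of a walk of length at most $6$ from $z$ to $\iota z$. If $Q$ is long enough, $K$ vertices have the same label. Lemma \ref{tunnel} gives two of them, $z$ and $z'=\gamma z$, with $z$ nearer to $S$. Equal labels give $\gamma\iota z=\iota\gamma z$, so $\gamma$ commutes with $\iota$. By Lemma \ref{pump} the lift $\gamma^{-1}\tlt$ is reachable, and its shadow is closer. This is a contradiction.

So some $\tlt(v)$ lies within bounded distance of $S$. There are $O(n^2)$ choices of $v$ and $\tlt(v)$.

\medskip
In both cases each choice determines at most one lift, which we compute along the spanning tree and check.
\end{proof}

\begin{proof}[Proof of Theorem \ref{easy}]
Any sequence returned by Algorithm \ref{alg} is valid. If $t$ is reachable, a sequence is returned by Lemmas \ref{candidates} and \ref{greedy}.

Vertices of $\tH$ can be stored as reduced words of the fixed free group $\Gamma_0$, together with one of finitely many orbit representatives. Adjacency in $\tH$ and in the forests is then given by fixed finite tables. For a listed lift, $\ts(u)$ and $\tlt(u)$ are joined by a walk of length $O(n)$. By Lemma \ref{near}, the path $P_u$, if it exists, lies among the $O(n)$ vertices within distance $3$ of that walk. So it is found in polynomial time, and the while loop makes $O(n^2)$ steps.
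\end{proof}

\section{Proof of Theorem \ref{hard}}

Membership in PSPACE follows from Savitch's theorem. We work in $B=H\times K_2$. Our instances are bipartite, with the lists of each side contained in the corresponding side of $B$. Such an instance is also an instance over $H$, with the same recolouring sequences.

\subsection{Switches and Anchors}

A \emph{switch} is an ordered pair $(a,b)$ of distinct vertices of $B$ with a common neighbour. Its \emph{reverse} is $(b,a)$. We put an arc
\[
(a,b)\to(c,d)\qquad\text{if}\qquad a\sim c,\quad b\sim c,\quad b\sim d,\quad a\not\sim d .
\]
In that case $(d,c)\to(b,a)$ is also an arc. A \emph{rope} is a directed walk in this digraph.

A walk $w_0w_1\dots$ of $B$ is \emph{taut} if $w_i\not\sim w_{i+3}$ for all $i$. A taut walk with at least four vertices gives the rope $(w_0,w_2)\to(w_1,w_3)\to\cdots$. Walking around a hole is taut.

\begin{dfn}[anchor]
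A switch $(c,p)$ is an \emph{anchor} if $p$ lies in a connected induced subgraph $U$ of $B$ such that $U$ has exactly one cycle, this cycle is a hole, and $c$ is adjacent to every vertex of $U$ on the side opposite to $p$.
\end{dfn}

\begin{lemma}\label{anchor}
Let $c$ be a hub of a hole $Z$, and let $p$ lie on the side of $c$. Suppose some path from $Z$ to $p$ contains no hub of $Z$, and all its vertices on the other side are adjacent to $c$. Then $(c,p)$ is an anchor.
\end{lemma}

\begin{proof}
Take a shortest such path. If its second vertex has several neighbours on $Z$, use Observation \ref{sector} to replace $Z$ by a hole through that vertex. The hole and the remaining path form $U$.
\end{proof}

\subsection{The Reduction}

\begin{lemma}\label{reduction}
If some rope leads from an anchor to the reverse of an anchor, then $\LRec(H)$ is PSPACE-hard on bipartite graphs.
\end{lemma}

\begin{proof}
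\emph{The gadget.} Let $(c,p)$ be an anchor with subgraph $U$. Let $x$ be a neighbour of $p$ in $U$. Let $W=w_0\dots w_{2m}$ be a closed walk of $U$ from $p$ that goes once around the hole.

The gadget has three terminals $v_1,v_2,v_3$, not necessarily distinct, each with list $\{c,p\}$. Add a cycle made of three consecutive paths $S_1,S_2,S_3$, each with $2m+2$ vertices. The lists on the cycle are alternately the two sides of $U$. Join $v_i$ to every vertex of $S_i$ on the side of $x$.

In \emph{state $i$}, the walk $W$ is written on consecutive vertices of $S_i$, and the rest of the cycle is coloured $p$ and $x$. The gadget has three properties.
\begin{enumerate}
\item[(a)] State $i$ is legal whenever $v_i$ has colour $c$, whatever the other terminals are.
\item[(b)] If $v_i$ and $v_j$ both have colour $c$, then state $i$ can be recoloured to state $j$.
\item[(c)] In every colouring reachable from one of the three states, some terminal has colour $c$.
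\end{enumerate}
Property (a) is immediate. For (b), the paths $S_i$ and $S_j$ are consecutive and are not restricted by their terminals. We shift $W$ along them, two places at a time, by the steps
\[
w_0\,x\,w_0w_1w_2\dots\ \to\ w_0w_1w_0w_1w_2\dots\ \to\ w_0w_1w_2w_1w_2\dots\ \to\ \cdots\ \to\ w_0\dots w_{2m}\,x\,w_{2m}.
\]

For (c), note that $U$ has no $4$-cycle. So a vertex of the added cycle can change colour only when its two neighbours on the cycle agree. The net number of times that the cycle winds around the hole is therefore invariant, and it equals one. If all terminals had colour $p$, every cycle vertex on the side of $p$ could be recoloured $p$. The cycle would then map into a star and have winding number zero.

\emph{The instance.} Deciding whether two satisfying assignments of a $3$-CNF formula are joined by single-variable flips through satisfying assignments is PSPACE-complete \cite{GKMP}. Let
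\[
(c,p)=(a_0,b_0)\to\dots\to(a_r,b_r)=(p',c')
\]
be a rope, where $(c,p)$ and $(c',p')$ are anchors.

For every literal $\lambda$ take a path $v^\lambda_0\dots v^\lambda_r$ with lists $\{a_i,b_i\}$. Its edges say exactly that colour $a_i$ at $v^\lambda_i$ forces colour $a_{i+1}$ at $v^\lambda_{i+1}$. The path can be moved between its all-$a$ and all-$b$ colourings by changing each vertex once.

For every clause, attach a gadget for $(c,p)$ to the vertices $v^\lambda_0$ of its literals. For every variable $\xi$, attach a gadget for $(c',p')$ to $v^{\xi}_r,v^{\xi}_r,v^{\neg\xi}_r$.

We encode a satisfying assignment as follows. The paths of true literals get the colours $a_i$, and those of false literals get the colours $b_i$. Each gadget is put in a state allowed by (a). By (b), all encodings of one assignment are reachable from each other.

\emph{Flips give recolourings.} Suppose a flip makes $\lambda$ false. By (b), move every clause gadget to a literal that stays true. Move the path of $\lambda$ to its all-$b$ colouring. Now $v_r^\lambda$ and $v_r^{\neg\lambda}$ both have colour $c'$, so the variable gadget can be moved to $v_r^\lambda$. Finally move the path of $\neg\lambda$ to its all-$a$ colouring.

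\emph{Recolourings give flips.} In a reachable colouring, call $\lambda$ \emph{claimed} if $v^\lambda_0$ has colour $c$. By (c), every clause contains a claimed literal. A claimed literal has colour $p'$ at $v_r^\lambda$. So, by (c) again, no two opposite literals are claimed.

The assignments that make all claimed literals true therefore form a nonempty subcube of satisfying assignments. One recolouring step adds or removes at most one claimed literal, so consecutive subcubes intersect. This gives a sequence of flips.
\end{proof}

\subsection{Finding the Rope}

\begin{lemma}\label{component}
Let $c$ be a hub of a hole $Z$. Delete from $B$ the set $N(c)$ and all hubs of $Z$ on the side of $c$. If the remaining vertices of $Z$ lie in one component, then some rope leads from an anchor to the reverse of an anchor.
\end{lemma}

\begin{proof}
For a vertex $y$ of that component on the side of $c$, let $\mathrm{tr}(y)=N(y)\cap Z$. If $\mathrm{tr}(y)\neq\emptyset$, then $(c,y)$ is an anchor by Lemma \ref{anchor}.

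Let $A$ be a maximal set of the form $\mathrm{tr}(y)$. Since $y$ is not a hub, some $y'\in Z$ has $\mathrm{tr}(y')\not\subseteq A$. Take a shortest path $q_0\dots q_m$ in the component with $\mathrm{tr}(q_0)=A$ and $\mathrm{tr}(q_m)\not\subseteq A$. Then $\mathrm{tr}(q_2)\not\supseteq A$ and $\mathrm{tr}(q_{m-2})\subseteq A$.

Choose $x\in A\setminus\mathrm{tr}(q_2)$ and $x'\in\mathrm{tr}(q_m)\setminus A$. The walk $c\,x\,q_0\dots q_m\,x'\,c$ is taut, so it gives a rope from $(c,q_0)$ to $(q_m,c)$.
\end{proof}

By Lemma \ref{reduction}, the next lemma completes the proof of Theorem \ref{hard}.

\begin{lemma}
If $H$ is stiff and has a wheel, then some rope leads from an anchor to the reverse of an anchor.
\end{lemma}

\begin{proof}
Suppose not. Replace $B$ by a component that contains a hole with a hub. Let $\mathcal A$ be the set of switches reachable from anchors. It is nonempty. It contains no switch together with its reverse, since ropes can be reversed. Let $\mathcal C$ be a minimal nonempty subset of $\mathcal A$ closed under outgoing arcs. Then $\mathcal C$ is strongly connected.

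Call a hole \emph{directed} if it has a cyclic numbering $(\omega_i)$ with every $(\omega_i,\omega_{i+2})$ in $\mathcal C$. By closure, one such switch suffices. A \emph{turning walk} is a taut walk whose first three vertices follow a directed hole forwards and whose last three follow a directed hole backwards. There is no turning walk, since it would put a switch and its reverse into $\mathcal A$.

By stiffness, every path $w_0w_1w_2$ extends to an infinite taut walk: choose $w_{i+3}\in N(w_{i+2})\setminus N(w_i)$. Every infinite taut walk contains a hole as a segment. To see this, take $w_i\sim w_j$ with $j-i\ge3$ as small as possible. Starting from a switch of $\mathcal C$, we conclude that directed holes exist.

\begin{claim}\label{nohub}
A directed hole has no hub.
\end{claim}

Suppose the directed hole $(\omega_i)$ has a hub $c$, adjacent to $\omega_0$. Call a vertex \emph{ordinary} if it is not a hub of this hole and is adjacent to all its hubs on the opposite side. Let $D$ be the component of ordinary vertices that contains the hole. By Lemma \ref{anchor}, $(c',p)$ is an anchor for every $p\in D$ and every hub $c'$ on the side of $p$.

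We have $(\omega_0,\omega_2)\to(c,\omega_3)$. So a rope in $\mathcal C$ leads from $(c,\omega_3)$ back to $(\omega_0,\omega_2)$ and then to $(\omega_1,\omega_3)$. Its reverse $(a_0,b_0)\to(a_1,b_1)\to\cdots$ avoids $\mathcal A$. Its first two switches lie in $D$, and its last does not. Let $j\ge2$ be the first index with $\{a_j,b_j\}\not\subseteq D$.
\begin{itemize}
\item Suppose $a_j$ misses a hub $c'$ on the opposite side. Then $(c',a_{j-1})\to(a_{j-2},a_j)\to(a_{j-1},b_{j-1})$.
\item Suppose $a_j$ misses no such hub, but $b_j$ misses one, say $c'$. Then $(c',b_{j-1})\to(a_j,b_j)$.
\item Suppose neither does. The vertex $b_j$ is not a hub, because it misses $a_{j-1}\in D$. So $b_j\in D$. Then $a_j$ must be a hub, and $(a_j,b_j)$ is an anchor.
\end{itemize}
In each case the reversed rope meets $\mathcal A$. This proves the claim.

\medskip
Let $\Omega=(\omega_i)$ be any shortest directed hole. By Claim \ref{nohub} and Observation \ref{sector}, a vertex with several neighbours on $\Omega$ has exactly two, of the form $\omega_i,\omega_{i+2}$. Putting that vertex in place of $\omega_{i+1}$ gives another shortest directed hole.

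Call a vertex \emph{attached} if it has a neighbour on $\Omega$. By Claim \ref{nohub}, an attached vertex $b$ has an index $i$ with $b\sim\omega_i$ and $b\not\sim\omega_{i-2}$. We call the taut walk $\omega_{i-2}\omega_{i-1}\omega_i\,b$ an \emph{approach} to $b$. Approaches from other directed holes are defined in the same way.

\begin{claim}\label{attached}
Every vertex is attached.
\end{claim}

Otherwise some unattached vertex $a$ has an attached neighbour $b$. If another attached neighbour $b'$ of $a$ shared no neighbour on $\Omega$ with $b$, then an approach to $b$, followed by $a$ and a reversed approach to $b'$, would be a turning walk. So the sets $N(b)\cap\Omega$, for attached $b\in N(a)$, intersect pairwise.

Suppose these sets have no common element. They have size at most two, so three of them are the pairs of a three-element set. The corresponding six vertices form a directed hole with hub $a$, contrary to Claim \ref{nohub}. So some $\omega_i$ is adjacent to all attached neighbours of $a$. By stiffness $a$ has a neighbour $e\not\sim\omega_i$, and $e$ is unattached.

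An approach to $b$ followed by $a,e$ is taut. Extend it to an infinite taut walk. If the walk meets an attached vertex after $e$, stop at the first one and continue along a reversed approach. The two preceding vertices are unattached, so this is a turning walk.

Otherwise the walk contains a directed hole $\Omega'$ made of unattached vertices. Let $q_1\dots q_m$ be the interior of a shortest path from $\Omega$ to $\Omega'$. An approach to $q_1$ from $\Omega$, this interior, and a reversed approach to $q_m$ from $\Omega'$ form a turning walk. This proves the claim.

\medskip
Now let $Z$ be a hole with a hub. From here on, ``hub'' means a hub of $Z$ on the side of this one. Choose the shortest directed hole $\Omega$ to contain a hub if possible. We find a hub $c$ that satisfies the hypothesis of Lemma \ref{component}. By stiffness, each $y\in Z$ on the side of $c$ has a neighbour $z\notin N(c)$. It suffices to connect all these vertices $z$ to one subpath $P$ of $\Omega$, avoiding $N(c)$ and all hubs.

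\medskip\noindent\textbf{Case 1.} No shortest directed hole contains a hub.

Take any hub $c$. It has exactly one neighbour on $\Omega$, since with two it could be put on $\Omega$. The path $P=\Omega-N(c)$ contains every vertex of $\Omega$ on the side of $c$. Each $z$ has a neighbour on $P$ by Claim \ref{attached}.

\medskip\noindent\textbf{Case 2.} $\Omega$ contains a hub.

A vertex $x\in Z$ on the opposite side is adjacent to all hubs and has at most two neighbours on $\Omega$. So we can number $\Omega$ so that $c=\omega_0$ is a hub and the only other possible hub on $\Omega$ is $\omega_2$. Let $P$ be the path $\omega_2\omega_3\dots\omega_{-2}$, with $\omega_2$ removed if it is a hub. In that case we may also assume that $\omega_1=x$.

By Claim \ref{attached}, the vertex $z$ has a neighbour on $P$, unless $\omega_2$ is a hub and is the only neighbour of $z$ on $\Omega$. In that event, use stiffness to choose $w\in N(z)\setminus N(x)$. The vertex $w$ is not a hub, and it is attached. If it had no neighbour on $P$, its only neighbour on $\Omega$ would be $\omega_{-1}$. Then
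\[
\omega_0\,\omega_1\,\omega_2\,z\,w\,\omega_{-1}\,\omega_{-2}\,\omega_{-3}
\]
would be a turning walk. So $z$ is connected to $P$ through $w$.

\medskip
In both cases Lemma \ref{component} gives the rope that we assumed not to exist.
\end{proof}

\end{document}
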